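\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{{\mathbbm{1}}\left\{{#1}\right\}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{Exact permutation tests using\\ arbitrary comparison rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permutation test finds out which permuted copies of the data have a statistic at least as large as the observed one, and then counts them, possibly with weights. Ramdas, Barber, Cand\`es and Tibshirani showed that any weights may be used after a random recentering. We ask what else can be done with the same comparisons, if the null rejection probability must equal $\alpha$ for every statistic without ties. We characterize all such exact rules. Each is a linear combination of recentered tests, possibly with negative coefficients. The monotone ones correspond to invariant polymatroids on the symmetric group, and those that are also nonrandomized to invariant matroids.

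We then compare power against alternatives whose likelihood increases with the statistic. A nonrandomized monotone exact rule is always matched by a classical subgroup test of the same worst-case cost. With randomization, counting need not be optimal. For large sample sizes $n$ divisible by $40$, we construct a statistic and an alternative for which an exact $5\%$ test using $82$ cyclic shifts has power one, while no recentered test using fewer than $n/4-1$ permutations does. If only prescribed permutations are allowed, and at most $\omega$ copies can all be compared with one another, then recentered tests cannot have power one below level $1/\omega$. For monotone exact rules, the sharp threshold over all such prescriptions is asymptotic to $(5.78\ldots)/\omega^2$.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)\in\R^n$ be the data, let $H_0$ be the hypothesis that its entries are exchangeable, and let $T:\R^n\to\R$ be a statistic whose large values count against $H_0$. Write $\Sn$ for the symmetric group, $N=n!$ for its size, $\sigma\tau$ for $\sigma\circ\tau$, and $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$, so that $(x_\sigma)_\tau=x_{\sigma\tau}$. The classical p-value based on a subgroup $H\subseteq\Sn$ is
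\begin{equation}\label{eq:subgroup}
P=\frac{\sum_{\sigma\in H}\One{T(X_\sigma)\geq T(X)}}{|H|}.
\end{equation}
\citet{ramdas} replaced the subgroup by any distribution $q$ on $\Sn$. They draw $\sigma_0\sim q$, recenter at $X_{\sigma_0^{-1}}$, and prove that
\begin{equation}\label{eq:recentered}
P=\sum_{\sigma\in\Sn}q(\sigma)\cdot\One{T(X_{\sigma_0^{-1}\sigma})\geq T(X)}
\end{equation}
is a valid p-value.\footnote{The copies in \eqref{eq:recentered} are the vectors $(X_{\sigma_0^{-1}})_\sigma$ of \citet[Section 4.2]{ramdas}, which are denoted there by $X_{\sigma\circ\sigma_0^{-1}}$. The order matters. Let $q$ be uniform on the swaps $(1\ j)$, $1\le j\le n$, let $T(x)=x_1$, and let the data be i.i.d.\ and continuous. A literal use of $X_{\sigma\circ\sigma_0^{-1}}$ gives $P=1/n$ with probability at least $(n-1)/(2n)$.} Allowing $q$ to be random covers the usual Monte Carlo tests, and more generally the tests that rank the data among copies produced by exchangeable permutations.

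All of these tests see the data only through the \emph{exceedance set}
\[
U(X)=\{\sigma\neq\Id:\ T(X_\sigma)\geq T(X)\},
\]
and all of them reduce this set to a weighted count. But $U(X)$ also has a shape. A test could react differently to three exceedances at neighboring cyclic shifts than to three scattered ones. Can a test that does so have the right size for every statistic? If it can, is there anything to gain?

\subsection{Contributions}

We answer both questions for tests that depend on the data only through $U(X)$ and are \emph{exact}, meaning that their null rejection probability equals $\alpha$ whenever there are no ties. Power is compared against alternatives under which $T$ orders the rearrangements of the data as the likelihood does.

Section~\ref{sec:char} describes all exact tests. They are the increments of invariant set functions on $\Sn$, and the same function determines the power (Theorem~\ref{thm:char}). The tests built from \eqref{eq:recentered} span this class linearly (Theorem~\ref{thm:span}). An exact test that is monotone and nonrandomized comes from a matroid, and we deduce that a subgroup test does at least as well at the same worst-case cost (Theorem~\ref{thm:matroid}).

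Section~\ref{sec:improve} shows that, once randomization is allowed, the tests built from \eqref{eq:recentered} do not form a complete class under limits on the permutations used. They can be beaten, even after optimizing over $q$, when the number of permutations is limited (Theorem~\ref{thm:budget}) and when only certain permutations are allowed (Theorem~\ref{thm:quadratic}). In the second case we find the sharp limit of the improvement, which is quadratic. The examples proving these separations are constructed for the purpose, and we make no claim of a gain for standard statistics.

\section{A characterization of exact tests}\label{sec:char}

\subsection{Testing with an arbitrary rule}

A \emph{rule} is a function $\phi$ from the subsets of $\Sn\setminus\{\Id\}$ to $[0,1]$, and the associated test rejects with probability $\phi(U(X))$. External randomness is averaged into $\phi$, so this covers any procedure that asks a random or adaptive sequence of questions of the form ``is $\sigma\in U(X)$?''. We call each such question a \emph{comparison}. We say that $\phi$ is
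\begin{itemize}
\item \emph{exact at level $\alpha$} if $\E\,\phi(U(X))=\alpha$ for every exchangeable $X$ and every $T$ that is \emph{tie-free}, in the sense that the $N$ values $T(X_\sigma)$ are almost surely distinct;
\item \emph{monotone} if $\phi(U)\geq\phi(U')$ whenever $U\subseteq U'$;
\item \emph{nonrandomized} if it takes values in $\{0,1\}$.
\end{itemize}

A real function $f$ on the subsets of $\Sn$ is \emph{invariant} if $f(hA)=f(A)$ for all $h\in\Sn$. It is \emph{submodular} if the increment $f(A\cup\{g\})-f(A)$ is nonincreasing in $A\not\ni g$. Equivalently, for all distinct $a,b\notin B$,
\[
\partial_{ab}f(B):=f(B\cup\{a,b\})-f(B\cup\{a\})-f(B\cup\{b\})+f(B)\leq0 .
\]
A nondecreasing submodular $f$ with $f(\varnothing)=0$ is the rank function of a \emph{polymatroid}. It is the rank function of a \emph{matroid} if its increments all lie in $\{0,1\}$.

\begin{theorem}\label{thm:char}
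A rule $\phi$ is exact at level $\alpha$ if and only if there is an invariant function $f$ with $f(\varnothing)=0$, $f(\Sn)=\alpha N$, and
\begin{equation}\label{eq:increment}
\phi(U)=f(U\cup\{\Id\})-f(U).
\end{equation}
This $f$ is unique. The rule is monotone if and only if $f$ is the rank function of a polymatroid. It is monotone and nonrandomized if and only if $f$ is the rank function of a matroid.
\end{theorem}

We call $f$ the \emph{rank function} of $\phi$. In particular, every invariant polymatroid with $f(\{\Id\})\le1$ defines a monotone exact test. The proof is in Section~\ref{sec:proofchar}. We first explain what $f$ measures and compute it for the known tests.

\paragraph{Power.} Let $T$ be tie-free, let $x$ be the vector of order statistics, and write $X=x_g$. List $\Sn$ so that $T(x_{g_1})>\dots>T(x_{g_N})$, and set $A_i=\{g_1,\dots,g_i\}$ and $L_i=\PP{g=g_i\mid x}$. When $g=g_i$ we have $U(X)=g_i^{-1}A_{i-1}$, so
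\begin{equation}\label{eq:conditional}
\E[\phi(U(X))\mid x]=\sum_{i=1}^N L_i\,\phi(g_i^{-1}A_{i-1}).
\end{equation}
We call the law of $X$ a \emph{monotone alternative} if $L_1\geq\dots\geq L_N$ almost surely. An example is a positive Gaussian shift between two samples, with $T$ the difference in means and ties broken arbitrarily. For an exact rule, summation by parts (with $L_{N+1}=0$) gives
\begin{equation}\label{eq:power}
\E[\phi(U(X))\mid x]=\sum_{i=1}^N(L_i-L_{i+1})\,f(A_i).
\end{equation}
Thus $f(A)/|A|$ is the power when $g$ is uniform on a set $A$ that carries the largest values of $T$. One exact rule is at least as powerful as another, for all statistics and monotone alternatives, precisely when its rank function is pointwise at least as large.

\paragraph{Recentered tests.} Fix $q$ and $\beta\in[0,1]$, compute $P$ from \eqref{eq:recentered}, and reject if $P-\xi q(\sigma_0)\leq\beta$, where $\xi\sim\Unif[0,1]$ is independent. This rejects whenever $P\leq\beta$, and adds the usual randomization at the boundary. Since $P=q(\sigma_0U)+q(\sigma_0)$, averaging over $\xi$ and $\sigma_0=h$ gives the rule
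\[
\phi_{q,\beta}(U)=\sum_{h\in\Sn}\big[\min\{\beta,\,q(hU)+q(h)\}-\min\{\beta,\,q(hU)\}\big].
\]
This rule is monotone and exact at level $\beta$, with rank function
\begin{equation}\label{eq:fq}
f_{q,\beta}(A)=\sum_{h\in\Sn}\min\{\beta,\,q(hA)\}.
\end{equation}
A \emph{recentered test} at level $\alpha$ draws $(q,\beta)$ independently of the data, with $\E\beta=\alpha$, and applies $\phi_{q,\beta}$. It has \emph{budget $M$} if $q$ always has at most $M+1$ support points. Up to the boundary randomization, this class contains the tests in Theorems 1--3 of \citet{ramdas}: for the last two, take $q$ to be the empirical distribution of $\sigma_0,\dots,\sigma_M$.

\paragraph{Subgroup tests.} If $q=\Unif(H)$ and $\beta=k/|H|$ for an integer $k$, we recover the test based on \eqref{eq:subgroup}, and \eqref{eq:fq} becomes
\begin{equation}\label{eq:fH}
f(A)=\sum_{\textnormal{cosets }gH}\min\{k,\,|A\cap gH|\}.
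\end{equation}
This is a partition matroid. Other matroids give tests that look quite different.

\begin{example}
Let $f(A)$ be the dimension of the span of the permutation matrices in $A$. The resulting test rejects unless the identity matrix is a linear combination of the matrices in $U(X)$. It is nonrandomized, and exact at level $((n-1)^2+1)/n!$. For $n\geq4$ its decision is not determined by $|U|$. It accepts if $U$ consists of the five nontrivial permutations of $\{1,2,3\}$, since the even and the odd permutations of three letters have the same matrix sum. It rejects if $U$ consists of five permutations that all move $1$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:char}}\label{sec:proofchar}

Under $H_0$ we have $L_i=1/N$. Every listing of $\Sn$ arises from some $T$ when $X$ is a uniformly random arrangement of $n$ fixed distinct numbers. By \eqref{eq:conditional}, exactness is therefore equivalent to
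\begin{equation}\label{eq:listing}
\sum_{i=1}^N\phi(g_i^{-1}A_{i-1})=\alpha N\quad\textnormal{for every listing $g_1,\dots,g_N$ of $\Sn$.}
\end{equation}
If $f$ is as in the theorem, then invariance gives
\begin{equation}\label{eq:general}
\phi(g^{-1}A)=f(A\cup\{g\})-f(A)\quad\textnormal{for all }g\notin A.
\end{equation}
The sum in \eqref{eq:listing} then telescopes to $f(\Sn)=\alpha N$. Equation \eqref{eq:general} also shows that $f$ is unique.

Conversely, assume \eqref{eq:listing}. Given $A$, list it as $g_1,\dots,g_k$ and define $f(A)=\sum_{i\leq k}\phi(g_i^{-1}A_{i-1})$. To see that the listing is irrelevant, append a fixed listing of $\Sn\setminus A$. The terms of \eqref{eq:listing} with $i>k$ do not depend on how $A$ was listed, and neither does the total. Replacing each $g_i$ by $hg_i$ changes no term, so $f$ is invariant, and \eqref{eq:increment} holds by construction. The last two claims follow from \eqref{eq:general}. \qed

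\medskip
Two remarks follow from this argument. First, a monotone exact rule remains valid when there are ties, because $U(X)\supseteq g_i^{-1}A_{i-1}$ for any listing that breaks them. Second, a valid rule is exact as soon as it attains its level on average over all listings. So exactness excludes only those valid rules that are conservative for a statistic with no structure at all.

\subsection{Another perspective: signed combinations}

For $D\subseteq\Sn\setminus\{\Id\}$, we say that $\phi$ is \emph{confined to $D$} if $\phi(U)$ depends only on $U\cap D$. A nonempty set $S\subseteq\Sn$ is a \emph{$D$-clique} if $\sigma^{-1}\sigma'\in D$ for all distinct $\sigma,\sigma'\in S$, and $\omega(D)$ is the largest size of a $D$-clique. The p-value \eqref{eq:recentered} uses only comparisons in $D$ precisely when $q$ is supported on a $D$-clique.

Let $\phi_S$ be the recentered rule with $q=\Unif(S)$ and $\beta=1/|S|$. It draws $\sigma_0$ from $S$ and rejects if the data beat all of the other $|S|-1$ copies.

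\begin{theorem}\label{thm:span}
Let $\phi$ be exact and confined to $D$.
\begin{enumerate}
\item[(a)] $\phi$ is a real linear combination of the rules $\phi_S$, where $S$ ranges over $D$-cliques.
\item[(b)] Suppose that $\phi$ is monotone, and that either $\omega(D)\leq3$ or $\phi$ can be carried out with at most two comparisons. Then $\phi$ is a recentered test in which $q$ is always supported on a $D$-clique of size at most three.
\end{enumerate}
\end{theorem}

\begin{proof}
By M\"obius inversion, $f(A)=\sum_{C\subseteq A}c(C)$, where $c(C)=\sum_{A\subseteq C}(-1)^{|C\setminus A|}f(A)$. The function $c$ is invariant, $c(\varnothing)=0$, and
\begin{equation}\label{eq:mobius}
\phi(U)=\sum_{C\ni\Id}c(C)\prod_{\sigma\in C\setminus\{\Id\}}\One{\sigma\in U}.
\end{equation}
This is the unique multilinear expansion of $\phi$ in the indicators $\One{\sigma\in U}$. If $c(C)\neq0$ and $g\in C$, then $c(g^{-1}C)\neq0$, so $g^{-1}C\subseteq D\cup\{\Id\}$. Hence
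\begin{equation}\label{eq:clique}
c(C)=0\quad\textnormal{unless $C$ is a $D$-clique.}
\end{equation}
If a procedure makes at most $M$ comparisons, then for each value of its random seed, each sequence of answers is indicated by a product of at most $M$ factors $\One{\sigma\in U}$ or $1-\One{\sigma\in U}$. Its rule therefore has degree at most $M$, that is,
\begin{equation}\label{eq:degree}
c(C)=0\quad\textnormal{whenever }|C|>M+1.
\end{equation}

For (a), substitute $\One{C\subseteq A}=\sum_{\varnothing\neq S\subseteq C}(-1)^{|S|+1}\One{A\cap S\neq\varnothing}$ into the expansion of $f$, and use $f(A)=N^{-1}\sum_hf(hA)$. This writes $f$ as a linear combination of the functions $\sum_h\One{hA\cap S\neq\varnothing}$ over $D$-cliques $S$. By \eqref{eq:fq}, each of these is $|S|$ times the rank function of $\phi_S$.

For (b), \eqref{eq:clique} or \eqref{eq:degree} gives $c(C)=0$ for $|C|\geq4$. We decompose $f$ in the manner of \citet{billionnet}. For each triple $C$, let $f_C(A)=|c(C)|\min\{k_C,|A\cap C|\}$, where $k_C=1$ if $c(C)>0$ and $k_C=2$ otherwise. The M\"obius coefficient of $f_C$ at $C$ is $c(C)$, so $r=f-\sum_Cf_C$ has nonzero coefficients only at singletons and pairs. For a pair $a,b$, take $B=\{d\ne a,b:c(\{a,b,d\})>0\}$. Then $\partial_{ab}f_C(B)=0$ for every $C$, so the coefficient of $r$ at $\{a,b\}$ equals $\partial_{ab}f(B)\leq0$. It vanishes unless $\{a,b\}$ is a $D$-clique.

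It follows that $r$ is a nonnegative combination of the functions $\min\{1,|A\cap\{a,b\}|\}$ plus an additive function, which by invariance is $\kappa|A|$. All terms of $f$ other than $\kappa|A|$ have zero increment at $\Sn\setminus\{\Id\}$, so $\kappa=\phi(\Sn\setminus\{\Id\})\geq0$. Averaging over translates, we see that $f$ is a nonnegative combination of functions $f_{\Unif(S),k/|S|}$, with $S$ a $D$-clique and $1\le k\le|S|\leq3$. Each of these equals $1$ on singletons, so the weights sum to $\phi(\varnothing)\leq1$. Give the remaining weight to $\beta=0$.
\end{proof}

\subsection{Testing with little or no randomness}

Theorem~\ref{thm:char} supplies many exact tests that need no random $\sigma_0$. One might hope that some of them are cheap to run, at least adaptively. The next result shows that subgroups cannot be improved on in this way.

\begin{theorem}\label{thm:matroid}
Let $\phi$ be monotone, nonrandomized, and exact at level $\alpha$. Then there is a subgroup $H\subseteq\Sn$ such that:
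\begin{enumerate}
\item[(a)] $\phi(U)$ depends only on $U\cap H$;
\item[(b)] any procedure that computes $\phi$, adaptive or not, makes at least $|H|-1$ comparisons for some $U$;
\item[(c)] $\alpha|H|$ is an integer, and the level $\alpha$ test based on \eqref{eq:subgroup} is at least as powerful as $\phi$, for every tie-free statistic and every monotone alternative.
\end{enumerate}
\end{theorem}

\begin{proof}
A matroid is the direct sum of its connected components \citep[Chapter 4]{oxley}. Left multiplications are automorphisms of the matroid with rank function $f$, so they permute its components. Let $H$ be the component of $\Id$. For $h\in H$, the component $hH$ contains $h$ and thus equals $H$. So $H$ is a subgroup, the components are its left cosets, and $f(A)=\sum_{gH}f(A\cap gH)$. This proves (a), and shows that $\alpha|H|=f(H)$ is an integer. Since $f(A\cap gH)\leq\min\{f(H),|A\cap gH|\}$, part (c) follows from \eqref{eq:fH} and \eqref{eq:power}.

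Part (b) is trivial if $|H|=1$. Otherwise we use the theorem of \citet{crapo}: a matroid with rank function $f$ on a set $H$ of at least two elements is connected if and only if
\[
(-1)^{f(H)}\sum_{A\subseteq H}(-1)^{|A|}f(A)>0.
\]
The left side is $\pm c(H)$. Hence $c(H)\neq0$, and \eqref{eq:degree} gives (b).
\end{proof}

When no small subgroup is available, we can also say how much randomness is needed. Here monotonicity is not assumed.

\begin{corollary}
Let $n$ be prime. Consider a procedure that makes at most $n-2$ comparisons, all with cyclic shifts, and whose only randomness is a choice among $R$ equally likely seeds. If it is exact at level $\alpha$, then $\alpha R$ is an integer.
\end{corollary}

\begin{proof}
Since $R\phi$ is integer valued, so are $Rf$ and $Rc$. Suppose that $c(C)\neq0$, and translate $C$ so that it contains $\Id$. By \eqref{eq:clique} and \eqref{eq:degree}, $C$ is a proper subset of the group of cyclic shifts. The subgroup $\{h:hC=C\}$ is contained in $C$, so it is trivial, and $C$ has $N$ distinct translates. Grouping the terms of $\alpha N=\sum_Cc(C)$ into classes of translates gives the claim.
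\end{proof}

In this setting an exact $5\%$ test needs at least $20$ seeds. For $n>20$, the rule $\phi_S$ with $S$ a set of $20$ shifts attains this minimum.

\section{Improving on recentered tests}\label{sec:improve}

By Theorem~\ref{thm:span}, every exact test is assembled from recentered ones. We now show that assembling them with negative coefficients can increase power. Some constraint on the permutations is needed for this question to be meaningful. Indeed, every exact rule at level $\alpha$ has $f(A)\leq\min\{|A|,\alpha N\}$, and the full permutation test attains this bound.

\subsection{A limited number of permutations}

Let $\rho\in\Sn$ be the cyclic shift by one position.

\begin{theorem}\label{thm:budget}
Let $\ell\geq6$ be an integer, let $\alpha=2/\ell$, and let $n\geq2\ell$ be a multiple of $\ell$. There exist a monotone rule $\phi$ that is exact at level $\alpha$ and confined to $\{\rho^{\pm1},\dots,\rho^{\pm(\ell+1)}\}$, a tie-free statistic, and a monotone alternative, such that:
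\begin{enumerate}
\item[(a)] $\phi$ has power one;
\item[(b)] for every $M<n/4-1$, every recentered test with level $\alpha$ and budget $M$ has power at most $1-\frac{1}{32(M+1)^3}$.
\end{enumerate}
\end{theorem}

The rule uses at most $4/\alpha+2$ comparisons, which is $82$ when $\alpha=0.05$. Its competitors may use any permutations in $\Sn$, may be tailored to the alternative, and may have a far larger budget. The rule is explicit: it modifies the recentered test on $\ell$ consecutive shifts according to whether the exceedances form one of two patterns. The proof is in Section~\ref{sec:proofbudget}.

\paragraph{The size of the gap.} The gap in (b) must tend to zero as $M$ grows. Take $\beta=\alpha$ and let $q$ be the empirical distribution of $M+1$ uniform draws from $\Sn$. Then $f(A)/N=\E\min\{\alpha,Y/(M+1)\}$, where $Y\sim\textnormal{Binomial}(M+1,a)$ and $a=|A|/N$. This function of $a$ is concave, is nondecreasing, and vanishes at $0$. Its value at $a=\alpha$ is $\alpha-\frac12\E|Y/(M+1)-\alpha|$. Therefore
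\[
f(A)\geq\Big(1-\frac1{2\sqrt{\alpha(M+1)}}\Big)\min\{|A|,\alpha N\},
\]
so ordinary Monte Carlo is within this factor of every exact rule.

\subsection{A restricted set of permutations}

Much larger gains are possible when the constraint concerns which permutations may be used, as with the restricted-position permutations discussed by \citet{barberramdas}. For a monotone rule, $\phi(\varnothing)$ is the largest possible power. It is attained when the data beat all of their rearrangements. For $\omega\geq2$, define
\[
\lambda_\omega=\min\Big\{\int_0^1t\,\nu(t)\,dt:\ \nu\textnormal{ is a polynomial density on $[0,1]$ of degree}\leq\omega-2\Big\}.
\]

\begin{theorem}\label{thm:quadratic}
Let $\omega\geq2$.
\begin{enumerate}
\item[(a)] If $\omega(D)=\omega$, then every recentered test at level $\alpha$ in which $q$ is always supported on a $D$-clique has $\phi(\varnothing)\leq\alpha\omega$.
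\item[(b)] If $\omega(D)=\omega$, then every monotone rule that is exact at level $\alpha$ and confined to $D$ has $\phi(\varnothing)\leq\alpha/\lambda_\omega$.
\item[(c)] For every $\alpha\in(\lambda_\omega,1)$, there exist $n$, a set $D$ with $\omega(D)=\omega$, and a monotone rule, exact at level $\alpha$ and confined to $D$, with $\phi(\varnothing)=1$.
\item[(d)] $\lambda_{2m}$ is the smallest zero of the degree $m$ Legendre polynomial on $[0,1]$. As $\omega\to\infty$, we have $\omega^2\lambda_\omega\to j_0^2=5.78\ldots$, where $j_0$ is the first positive zero of the Bessel function $J_0$.
\end{enumerate}
\end{theorem}

Since $\lambda_4=(1-1/\sqrt3)/2<1/4$, the condition $\omega(D)\le3$ in Theorem~\ref{thm:span}(b) cannot be relaxed. Since $\lambda_{10}=0.0469\ldots$, there is a set of allowed permutations on which an exact $5\%$ test can have power one, while all recentered tests have power at most $1/2$. At level $6/\omega^2$ with $\omega$ large, the corresponding powers are one and at most $6/\omega$.

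\subsection{Proof of Theorem~\ref{thm:budget}}\label{sec:proofbudget}

\paragraph{The rule.} For $z\in\Sn$, define the \emph{window} $W(z)=\{z,z\rho,\dots,z\rho^{\ell-1}\}$, and say that $z\rho^j$ has position $j$ in it. A set $B$ \emph{reads} a binary word $w_0w_1\cdots w_k$ at $z$ if $\One{z\rho^j\in B}=w_j$ for $0\le j\le k$. Consider the two words of length $\ell+2$ given by
\[
w=110\,0^{\ell-4}\,100,\qquad w'=001\,0^{\ell-4}\,011,
\]
where $0^{\ell-4}$ is a run of zeros. Define the invariant function
\[
f(B)=\frac1\ell\sum_{z\in\Sn}\Big[\min\{2,|B\cap W(z)|\}+\One{B\textnormal{ reads $w$ at }z}+\One{B\textnormal{ reads $w'$ at }z}\Big].
\]
The first terms alone give \eqref{eq:fq} with $q=\Unif(W(\Id))$ and $\beta=2/\ell$.

We claim that $f$ is submodular. Fix $B$ and distinct $a,b\notin B$, and consider the contributions to $\ell\,\partial_{ab}f(B)$. A window contributes $-1$ if it contains $a$, $b$, and exactly one element of $B$, and contributes $0$ otherwise. A word indicator contributes at most $1$. It contributes a positive amount only if $a$ and $b$ both lie in the span of the word, the word has equal letters at these two places, and $B$ matches the word elsewhere. We charge each positive contribution to a window, as follows.
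\begin{center}
\begin{tabular}{cccl}
word at $z$ & letters at $a,b$ & window & positions occupied in that window\\\hline
$w$ & $1,1$ & $W(z)$ & $B\cup\{a,b\}$ occupies $\{0,1,\ell-1\}$\\
$w'$ & $1,1$ & $W(z\rho^2)$ & $B\cup\{a,b\}$ occupies $\{0,\ell-2,\ell-1\}$\\
$w$ & $0,0$ & $W(z\rho^2)$ & $B$ occupies $\{\ell-3\}$\\
$w'$ & $0,0$ & $W(z)$ & $B$ occupies $\{2\}$
\end{tabular}
\end{center}
In each row, the window contains all occurrences of the relevant letter in the word. It therefore contains $a$ and $b$, along with exactly one element of $B$, and it contributes $-1$. Since $\ell\geq6$, the positions $2$ and $\ell-3$ are distinct and lie outside $\{0,1,\ell-2,\ell-1\}$. Hence the four descriptions in the last column are mutually exclusive. The window and the row determine $z$, so no window is charged twice. This proves $\partial_{ab}f(B)\leq0$.

Both words have three ones and at least two zeros. Therefore $f(\varnothing)=0$, $f(\{g\})=1$, and $f(\Sn\setminus\{g\})=f(\Sn)=\alpha N$ for every $g$. By submodularity, all increments of $f$ lie in $[0,1]$. Theorem~\ref{thm:char} now gives a monotone rule $\phi$ that is exact at level $\alpha$. The terms of $f$ that involve $\Id$ involve only $\rho^j$ with $|j|\leq\ell+1$, so $\phi$ is confined as stated.

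\paragraph{The alternative.} Divide each cycle $\{z,z\rho,\dots,z\rho^{n-1}\}$ into $n/\ell$ consecutive windows, which we call \emph{blocks}. Let $A$ be a random set that reads either $0110\,0^{\ell-4}$ or $1001\,0^{\ell-4}$ on each block, according to independent fair coins. Then $|A|=\alpha N$. For each possible value of $A$, choose a different strictly increasing vector $x^A\in\R^n$. Define $T$ on its rearrangements so that the values $T(x^A_g)$ are distinct and the largest $|A|$ of them occur at $g\in A$. Finally, let $X=x^A_g$ with $g$ uniform on $A$. This is a monotone alternative. By \eqref{eq:power}, an exact rule with rank function $\tilde f$ has power $\E\tilde f(A)/(\alpha N)$.

\paragraph{Part (a).} Consider the $\ell$ windows that start in a given block. If the next block has the same type, each of them contains two elements of $A$. If it has the other type, the windows starting at positions $1$ and $3$ contain one and three elements, in some order, and the rest contain two. In this second case, $A$ reads $w$ or $w'$ at position $1$ of the block. In both cases, the starting points in the block contribute at least $2\ell$ to $\ell f(A)$. Hence $f(A)\geq2N/\ell=\alpha N$, and $\phi$ has power one.

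\paragraph{Part (b).} We have $\sum_hq(hA)=|A|=N\,\E\beta$. By \eqref{eq:fq}, the Type II error of a recentered test is therefore
\begin{equation}\label{eq:typeII}
\frac1{\alpha N}\,\E\sum_h\big(\beta-q(hA)\big)_+=\frac1{2\alpha N}\,\E\sum_h\big|q(hA)-\beta\big|.
\end{equation}
Condition on $(q,\beta)$. Define
\[
\nabla q(y)=q(y)-q(y\rho)-q(y\rho^2)+q(y\rho^3),
\]
and let $y^*$ attain $\eta=\max_y|\nabla q(y)|$. Switching the type of the block that starts at $z$ changes $q(hA)$ by $\pm\nabla q(hz)$. So the expectation of $|q(hA)-\beta|$ is at least $\eta/2$ when $h=y^*z^{-1}$. There are $N/\ell$ such values of $h$, and thus \eqref{eq:typeII} is at least $\E\eta/8$.

It remains to bound $\eta$. Choose $y$ with $q(y)\geq1/(M+1)$, and write $q_i=q(y\rho^{2i})$. Then
\[
|q_i-2q_{i+1}+q_{i+2}|=|\nabla q(y\rho^{2i})+\nabla q(y\rho^{2i+1})|\leq2\eta .
\]
Because $4M+4<n$, the points $y\rho^{2i}$ with $0\leq i\leq2M+2$ are distinct. At most $M$ of them other than $y$ carry mass. Hence one of the $M+1$ pairs $(q_1,q_2),\dots,(q_{2M+1},q_{2M+2})$ vanishes, say $q_m=q_{m+1}=0$. Summing second differences gives $|q_i-q_{i+1}|\leq2\eta(m-i)$ for $i\le m$, and then
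\[
\frac1{M+1}\leq q_0\leq\eta\,m(m+1)\leq4\eta(M+1)^2 .
\]
Thus $\eta\ge 1/(4(M+1)^3)$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:quadratic}}

\paragraph{Parts (a), (b) and (d).} By \eqref{eq:fq}, a recentered test has $\phi(\varnothing)=\E\sum_h\min\{\beta,q(h)\}$. At most $\omega$ terms are nonzero, which gives (a).

For (b), let $U_t$ contain each $\sigma\neq\Id$ independently with probability $t$. By \eqref{eq:mobius} and \eqref{eq:clique},
\[
\psi(t):=\E\,\phi(U_t)=\sum_{C\ni\Id}c(C)\,t^{|C|-1}
\]
is a polynomial of degree at most $\omega-1$. It is nonincreasing on $[0,1]$, and $\psi(1)\geq0$. By invariance, $\int_0^1\psi=\sum_{C\ni\Id}c(C)/|C|=N^{-1}\sum_Cc(C)=\alpha$. Integrating by parts and applying the definition of $\lambda_\omega$ to $-\psi'$,
\[
\alpha=\psi(1)+\int_0^1t\,(-\psi'(t))\,dt\geq\psi(1)+\lambda_\omega(\psi(0)-\psi(1))\geq\lambda_\omega\,\phi(\varnothing).
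\]

Part (d) is classical. Let $t_1<\dots<t_m$ be the Legendre zeros on $[0,1]$. Gaussian quadrature at these nodes has positive weights and is exact up to degree $2m-1$. So every polynomial density of degree at most $2m-2$ has mean at least $t_1$, with equality for $\nu(t)\propto\prod_{i\geq2}(t-t_i)^2$. Moreover $4m^2t_1\to j_0^2$ \citep[Theorem 8.1.2]{szego}. The limit extends to odd $\omega$ because $\lambda_\omega$ is nonincreasing.

\paragraph{A sampling lemma.} For (c), we need small cliques whose members nevertheless behave like independent draws. We use the orthogonality graphs of \citet{alon} and \citet{bishnoi}.

Let $p$ be an odd prime, and let $V$ be a $d$-dimensional space over $\mathbb F_p$ with a nondegenerate symmetric bilinear form. A \emph{unit line} is the span of a vector $x$ with $\langle x,x\rangle=1$, and a \emph{$k$-frame} is a sequence of $k$ mutually orthogonal unit lines. We use two standard facts. By Witt's extension theorem, the isometry group of $V$ is transitive on $k$-frames. If $d\geq2$, then $V$ has at least $p^{d-1}/3$ unit lines \citep[Theorems 6.26 and 6.27]{lidl}. The orthogonal complement of a frame is again nondegenerate. It follows that $(d-1)$-frames exist, and that an initial segment of a uniformly random frame is uniform.

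\begin{lemma}\label{lem:frames}
Let $1\leq k\leq d-1$, let $(z_1,\dots,z_k)$ be a uniformly random $k$-frame in $V$, and let $u$ be a $[0,1]$-valued function on unit lines with average $\bar u$. Then
\[
\big|\E[u(z_1)\cdots u(z_k)]-\bar u^k\big|\leq2k^2/\sqrt p .
\]
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $k\geq2$ and hence $d\geq3$. Every unit line $z$ is orthogonal to the same number $\Delta\geq p^{d-2}/3$ of unit lines. Let $\bar u_z$ be the average of $u$ over them.

Let $Q$ be the symmetric matrix indexed by \emph{all} lines of $V$, with $Q_{yz}=\One{y\perp z}$. The diagonal entries of $Q^2$ equal $(p^{d-1}-1)/(p-1)$, and the others equal $(p^{d-2}-1)/(p-1)$. Hence $\|Qu_0\|^2=p^{d-2}\|u_0\|^2$ for any vector $u_0$ whose entries sum to zero. Take $u_0=u-\bar u$ on unit lines and $u_0=0$ elsewhere. Then $(Qu_0)_z=\Delta(\bar u_z-\bar u)$ for each unit line $z$, so
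\[
\E(\bar u_{z_1}-\bar u)^2\leq p^{d-2}/\Delta^2\leq9/p .
\]
Given $z_1$, the sequence $(z_2,\dots,z_k)$ is a uniform frame in $z_1^\perp$. By induction, $\E[u(z_1)\cdots u(z_k)]$ is within $2(k-1)^2/\sqrt p$ of $\E[u(z_1)\bar u_{z_1}^{k-1}]$. By the last display, this is in turn within $3(k-1)/\sqrt p$ of $\bar u^k$.
\end{proof}

\paragraph{Part (c): the allowed set.} Take $V$ of dimension $\omega+1$, with a form whose discriminant is not a square. Then $V$ has $\omega$-frames but no $(\omega+1)$-frame, since an orthonormal basis would give discriminant $1$. Identify $V$ with $\{1,\dots,n\}$, where $n=p^{\omega+1}$, so that its isometry group $\Gamma$ is a subgroup of $\Sn$. Fix a unit line $v$, and set
\[
D=\{\sigma\in\Gamma:\ \sigma v\perp v\}.
\]
Any $D$-clique can be translated to contain $\Id$, and then it lies in $\Gamma$. For $\sigma,\sigma'\in\Gamma$ we have $\sigma^{-1}\sigma'\in D$ if and only if $\sigma v\perp\sigma'v$. Hence $\omega(D)$ is the largest length of a frame, which is $\omega$.

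\paragraph{Part (c): the rule.} Let $\nu$ attain $\lambda_\omega$. The polynomials $\int_t^1\nu(s)\,ds$ and $1-(1-\alpha)t$ have integrals $\lambda_\omega<\alpha$ and $(1+\alpha)/2>\alpha$ over $[0,1]$. A suitable strict convex combination of them, $\psi(t)=\sum_{j=0}^{\omega-1}a_jt^j$, therefore satisfies
\[
\psi(0)=1,\qquad\psi(1)\geq0,\qquad\int_0^1\psi=\alpha,\qquad\max_{[0,1]}\psi'<0 .
\]
This polynomial does not depend on $p$.

Draw a uniform $\omega$-frame $(y_0,\dots,y_{\omega-1})$ in $V$. Then draw each $\sigma_i$ independently and uniformly from $\{\sigma\in\Gamma:\sigma v=y_i\}$. These permutations are distinct and exchangeable. Set $\tau_i=\sigma_0^{-1}\sigma_i$, which lies in $D$ for $i\ge1$, and define
\[
\phi(U)=\sum_{j=0}^{\omega-1}a_j\,\PP{\tau_1,\dots,\tau_j\in U},
\]
where the probability is $1$ for $j=0$. This function is confined to $D$, and $\phi(\varnothing)=1$ and $\phi(\Sn\setminus\{\Id\})=\psi(1)\geq0$.

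To check \eqref{eq:listing}, fix a listing of $\Sn$. Substituting $h=g\sigma_0^{-1}$ and using exchangeability,
\[
\E\sum_g\One{g\tau_1,\dots,g\tau_j\textnormal{ precede }g}=\sum_h\PP{h\sigma_1,\dots,h\sigma_j\textnormal{ precede }h\sigma_0}=\frac N{j+1}.
\]
The sum in \eqref{eq:listing} thus equals $N\sum_ja_j/(j+1)=\alpha N$. It remains to show that $\phi$ is monotone for large $p$, as this also places its values in $[0,1]$.

The lines $z_i=\tau_iv$ form a uniform $(\omega-1)$-frame in $v^\perp$. Given these lines, the $\tau_i$ are independent and uniform on the sets $\{\tau\in\Gamma:\tau v=z_i\}$. Let $u(z)$ be the fraction of $\{\tau\in\Gamma:\tau v=z\}$ that lies in $U$. Then
\[
\phi(U)=\Phi(u):=\sum_ja_j\,\E[u(z_1)\cdots u(z_j)].
\]
Regard $\Phi$ as a function of the variables $u(z)\in[0,1]$, one for each unit line $z\perp v$. Since the $z_i$ are distinct and exchangeable,
\[
\frac{\partial\Phi}{\partial u(z)}=\PP{z_1=z}\sum_{j=1}^{\omega-1}j\,a_j\,\E[u(z_2)\cdots u(z_j)\mid z_1=z].
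\]
If $\omega=2$, the sum is $a_1<0$. Otherwise, given $z_1=z$, the lines $z_2,\dots,z_j$ form a uniform frame of length at most $\omega-2$ in $(v+z)^\perp$, which has dimension $\omega-1$. Let $\bar u$ be the average of $u$ over the unit lines of that space. By Lemma~\ref{lem:frames}, the sum is at most
\[
\psi'(\bar u)+\frac{2\omega^2}{\sqrt p}\sum_jj|a_j| .
\]
For large $p$ this is negative, uniformly in $u$ and $z$. Enlarging $U$ can only increase $u$, so $\phi$ is monotone. \qed

\section{Connections to the literature}

\subsection{Permutation and Monte Carlo tests}

Recentering on a fixed subset is due to \citet{hemerik}, and its extension to arbitrary distributions to \citet{ramdas}, who relate it to the construction of \citet{besag}. Later work compares members of this family. \citet{koning} choose subgroups that improve power and remove dependence on a random seed. Theorem~\ref{thm:matroid} shows that, among monotone nonrandomized exact rules with a given worst-case cost, their restriction to subgroups loses nothing against monotone alternatives. \citet{kim} characterize the distributions $q$ that give optimal local power for the difference in means, and show that a nonuniform $q$ can outperform the uniform one. Theorems~\ref{thm:budget} and~\ref{thm:quadratic} give improvements that no choice of $q$ can match under the stated constraints.

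\citet{barberramdas} leave the family in a different direction. They keep the counting p-value, give up joint exchangeability, and bound the Type I error by $2\alpha$. Our tests give up counting and keep the Type I error equal to $\alpha$.

It is classical that a similar test must reject an $\alpha$ fraction of almost every orbit \citep[Theorem 5.8.1]{lehmann}. That condition concerns one test function at a time. The structure in Theorem~\ref{thm:char} comes from asking a single rule to satisfy it for all statistics.

\subsection{Submodular functions and polynomials}

Several of our tools are borrowed. Assigning to each element its increment along a listing is the greedy algorithm of \citet{edmonds}, and \eqref{eq:power} is the extension of $f$ studied by \citet{lovasz}. The summands of \eqref{eq:fq} are the threshold potentials of \citet{stobbe}, and it is known that not every polymatroid is a sum of these \citep{bilmes}. That fact alone does not give a gain in power, because a rank function outside the family may still lie below one inside it, as happens in Theorem~\ref{thm:matroid}. The local modification in Section~\ref{sec:proofbudget} resembles the relaxation of a circuit-hyperplane in a matroid \citep{oxley}.

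The identity $\int\psi=\alpha$ is an instance of the diagonal formula of \citet{owen} for the Shapley value. Bounding queries by degree, and reducing to a polynomial in one variable, are standard in query complexity \citep{nisan}. The extremal problem that defines $\lambda_\omega$ goes back to Chebyshev \citep[Section 7.72]{szego}. To our knowledge, the correspondence between polymatroids and exact permutation tests, and the consequences drawn from it here, are new.

\section{Conclusion}

Among tests that use only the exceedance set, random recentering accounts for all exactness in a linear sense, but recentered tests are not always the most powerful under limits on the permutations used. Designing a monotone exact test for monotone alternatives amounts to choosing an invariant polymatroid of total rank $\alpha\,n!$ that is large on the sets where the alternative is likely to concentrate. For a fixed alternative and a fixed set of allowed permutations, this is a linear program, although a very large one.

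Three questions remain open. We do not know whether the gains of Section~\ref{sec:improve} occur for familiar statistics or familiar restrictions on the permutations. At a fixed level $2/\ell$, our bounds place the largest possible gain over recentered tests with budget $M$ only between the orders $M^{-3}$ and $M^{-1/2}$. Finally, Theorem~\ref{thm:char} does not describe the rules that are valid but conservative, such as those obtained by doubling the averaged p-value of \citet{ramdas}.

\end{document}
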